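# Step sizes for the inertial Halpern–Tseng method with accretive operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Tseng's method, with Halpern anchoring and safeguarded inertia, for a solvable inclusion $0\in(\Phi+\Psi)u$ in a Banach space $X$, where $\Phi:X\to X$ is $L$-Lipschitz and $\Phi+\Psi$ is m-accretive. For affine operators on a reflexive complex space or a real $L^p$ space, $1<p<\infty$, we find the exact threshold for a constant step size. It equals $b(X)/L$, where $b(X)\in[1/3,1]$ is an orthogonality constant, and $0.75\le b(\ell_3)<0.753$. For nonlinear operators on a $p$-uniformly smooth space and anchoring weights $1/(k+1)$, regularly decreasing steps give strong convergence when their order lies strictly between $k^{-1/2}$ and $k^{1/2-1/p}$, with $(\log k)^{-1/2}$ as the upper limit for $p=2$. For $p<2$ the upper exponent cannot be improved. Both optimality statements concern the class in which only the sum is assumed accretive.

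## 1 Introduction

Let $X$ be a Banach space, $\Phi:X\to X$ an $L$-Lipschitz map and $\Psi:X\to2^X$ a set-valued operator. We look for $u\in X$ with

$$0\in(\Phi+\Psi)u. \tag{1.1}$$

For monotone operators on a Hilbert space, the forward–backward method [11] can fail if $\Phi$ is merely Lipschitz. Tseng [18] added a correction:

$$s_k=(I+\kappa\Psi)^{-1}(q_k-\kappa\Phi q_k),\qquad q_{k+1}=s_k-\kappa(\Phi s_k-\Phi q_k). \tag{1.2}$$

This converges weakly for $\kappa L<1$, and the basic estimate uses monotonicity only for the sum. Shehu [15] treated monotone operators from $X$ to $X^*$. Abass et al. [1] studied a version with inertia and a Halpern anchor, in which each update passes through the gradient of a Bregman function $h$.

**Remark 1.1** Example 4.2 of [1] is set in $\ell_3$. Its operators are affine maps of $\ell_3$ into itself, and it is computed with the identity in place of $\nabla h$. What is run there is therefore the Hilbert space formula, applied to *accretive* operators. Bregman distance arguments do not cover this iteration. We ask for which step sizes it converges.

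For accretive operators, López et al. [12] analysed forward–backward splitting under inverse strong accretivity. Davydov et al. [6] removed that assumption for weighted $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^n$. For $\Psi=0$, Chidume and Zegeye [5] used forward steps $\kappa_k$ and anchoring weights $\psi_k$ under conditions that include $\kappa_k^2=o(\psi_k)$. For weights of order $1/k$, this means $\kappa_k=o(k^{-1/2})$.

In Euclidean space, the affine extragradient operator is studied in [8], and anchoring gives residuals of order $1/k$ [21]. One can also approximate resolvents of the sum in an inner loop [7]. Our concern is the method with a single correction per step, for which we prove the following.

1. For affine operators on a reflexive complex space or a real $L^p$, $1<p<\infty$, the method converges strongly if $\kappa L<b(X)$ and can diverge if $\kappa L>b(X)$. The condition $\kappa L<1/3$ suffices in every reflexive space (Theorem 3.5).
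2. For nonlinear operators on a $p$-uniformly smooth space and $\psi_k=1/(k+1)$, regular steps much longer than $k^{-1/2}$ are admissible. In $\ell_3$, without inertia, steps of order $1/\log k$ give residuals $O(k^{-\eta})$ for every $\eta<1$ (Theorem 3.7).
3. For $p<2$, the step exponent $1/2-1/p$ is optimal (Theorem 3.8).

We assume throughout only that the sum is m-accretive and has a zero. The optimality statements refer to this class.

The reformulation in Lemma 3.3 is due to Solodov and Svaiter [16]. The affine proof adapts Fourier stability estimates in the tradition of Thomée [17] and Brenner and Thomée [4] to noncommuting operators. The nonlinear proof combines Kobayashi's two-index inequality [10] with a concave modulus of continuity, a device familiar from [9].

## 2 Preliminaries

Spaces are nonzero, and real or complex. An operator $A:X\to2^X$ is *accretive* if $(I+\lambda A)^{-1}$ is single-valued and nonexpansive for all $\lambda>0$. It is *m-accretive* if these resolvents are also everywhere defined. Adding a Lipschitz accretive map $X\to X$ preserves m-accretivity [3].

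A functional $f$ is *norming* for $x$ if $\|f\|=1$ and $f(x)=\|x\|$. For a bounded linear $B$, the following are equivalent [13]:

- $B$ is accretive;
- $\operatorname{Re}f(Bx)\ge0$ whenever $f$ is norming for $x$;
- $\|e^{-yB}\|\le1$ for all $y\ge0$.

**Definition 2.1** Write $x\perp y$ if $\|x+\tau y\|\ge\|x\|$ for all real $\tau$. Equivalently, $\operatorname{Re}f(y)=0$ for some $f$ norming for $x$. Let $b(X)$ be the largest $b$ such that

$$\|x-y\|\ge b\,\|x+y\|\qquad\text{whenever }x\perp y.$$

If $x\perp y$, then $\|x+y\|\le2\|x\|+\|x-y\|\le3\|x-y\|$. Hence $1/3\le b(X)\le1$. The vectors $(1,1)$ and $(2,0)$ show that $b(\ell_\infty^2)=1/3$. By a classical characterization, $b(X)=1$ exactly for Hilbert spaces; see [2].

**Lemma 2.2** *If $U$ is linear and $\|U\|\le\ell<b(X)$, then $(I+U)(I-U)^{-1}-\gamma I$ is accretive for $\gamma=\frac12(1-\ell/b(X))$.*

*Proof* Let $x=d-Ud\ne0$, let $f$ be norming for $x$, and write $\operatorname{Re}f(d+Ud)=a\|x\|$. We need $a\ge\gamma$. The vector $y=d+Ud-ax$ satisfies $(1-a)x\perp y$. Since $(1-a)x-y=-2Ud$ and $(1-a)x+y=2(d-ax)$, we obtain

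$$b(X)\|d-ax\|\le\ell\|d\|.$$

If $a\le0$, then $\|d-ax\|=\|(1-a)d+aUd\|\ge\|d\|$, which is impossible. So $a>0$, and $\|d-ax\|\ge(1-2a)\|d\|$ gives $a\ge\gamma$. ∎

**Lemma 2.3** *Let $X$ be an $L^p$ space of dimension at least two, $1<p<\infty$. Then $b(X)^p$ is the largest $\beta\ge0$ for which some real $c$ satisfies*

$$|1-\xi|^p-\beta|1+\xi|^p+c\operatorname{Re}\xi\ge0\qquad\text{for all }\xi\in\mathbb R. \tag{2.1}$$

*In particular, $b(X)$ does not depend on the scalar field.*

*Proof* Suppose (2.1) holds. Its left side is concave in $\operatorname{Re}\xi$ on circles centred at $1$ if $p\ge2$, and on circles centred at $-1$ if $p\le2$. So it holds for complex $\xi$ too.

If $x\perp y$, then $\int_{x\ne0}|x|^p\operatorname{Re}(y/x)=0$. Put $\xi=y/x$, multiply by $|x|^p$ and integrate, using $\beta\le1$ on $\{x=0\}$. This gives $\beta\le b(X)^p$.

Conversely, put $g(\xi)=|1-\xi|^p-b(X)^p|1+\xi|^p$. For $\xi_2<0<\xi_1$, take $x=(|\xi_2|^{1/p},\xi_1^{1/p})$ and $y=(\xi_1x_1,\xi_2x_2)$ in a copy of $\ell_p^2$. Then $x\perp y$, so $g(\xi_1)/\xi_1\ge g(\xi_2)/\xi_2$. Choose $-c$ between these two families of quotients. ∎

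**Lemma 2.4** *Let $f$ be norming for $x\ne0$ and let $\operatorname{Re}f(y)\ge0$. There is a linear m-accretive relation $A$ with $y\in Ax$.*

*Proof* Put $A(ax)=ay+\ker f$ for scalars $a$, with empty values elsewhere. Its resolvents are the contractions $z\mapsto f(z)x/(f(x)+\lambda f(y))$. ∎

Now let $X$ be real and $p$-uniformly smooth, $1<p\le2$, and let $j$ be the derivative of $\|\cdot\|^p/p$. Then $j$ is uniformly continuous on bounded sets. Accretivity means that $\langle x'-y',j(x-y)\rangle\ge0$ for $x'\in Ax$ and $y'\in Ay$. By [19], there is $c_X$ with

$$\|x+y\|^p\le\|x\|^p+p\langle y,j(x)\rangle+c_X\|y\|^p. \tag{2.2}$$

**Lemma 2.5** *In such a space, $\langle g,j(y+e)\rangle\ge0$ implies $\|y\|^p\le\|y+g\|^p+c_X\|e\|^p$.*

*Proof* Convexity and (2.2) give

$$\|y+g\|^p\ge\|y+e\|^p-p\langle e,j(y+e)\rangle\ge\|y\|^p-c_X\|e\|^p.\qquad∎$$

**Lemma 2.6** [14] *If $X$ is uniformly smooth, $A$ is m-accretive and $A^{-1}0\ne\emptyset$, then for each $v$, $(I+\lambda A)^{-1}v$ converges strongly to a zero of $A$ as $\lambda\to\infty$.*

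**Lemma 2.7** [20] *Let $a_k\ge0$ and $a_{k+1}\le(1-\psi_k)a_k+\psi_k\delta_k$, where $\psi_k\in(0,1)$, $\sum\psi_k=\infty$ and $\limsup\delta_k\le0$. Then $a_k\to0$.*

## 3 Main result

**Assumption 3.1**

- (R1) $\Phi:X\to X$ is $L$-Lipschitz, with $L>0$.
- (R2) $A:=\Phi+\Psi$ is m-accretive.
- (R3) $\Omega:=A^{-1}0$ is nonempty.

Given (R1), condition (R2) holds whenever $\Phi$ is accretive and $\Psi$ is m-accretive. We use the inertial safeguard of [1, (3.31)] and prescribe the step sizes.

**Algorithm 3.2** Inertial Halpern–Tseng method.

*Initialization:* Choose $v,q_0,q_1\in X$, weights $\psi_k\in(0,1)$ with $\psi_k\to0$ and $\sum\psi_k=\infty$, and tolerances $0\le\pi_k=o(\psi_k)$. Choose $\kappa_k>0$, with $\kappa_kL<1$ unless $\Psi$ is m-accretive.

*Step 1:* Choose $\sigma_k\ge0$ with $\sigma_k\|q_k-q_{k-1}\|\le\pi_k$, and set

$$r_k=q_k+\sigma_k(q_k-q_{k-1}),\qquad s_k=(I+\kappa_k\Psi)^{-1}(r_k-\kappa_k\Phi r_k).$$

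*Step 2:* Set $t_k=s_k-\kappa_k(\Phi s_k-\Phi r_k)$.

*Step 3:* Set $q_{k+1}=\psi_kv+(1-\psi_k)t_k$.

**Lemma 3.3** *The algorithm is well defined. For $r=r_k$ and $\kappa=\kappa_k$, the pair $(s_k,t_k)$ is the unique solution of*

$$r-t\in\kappa As,\qquad s-t=\kappa(\Phi s-\Phi r). \tag{3.1}$$

*In particular, the residual $w_k:=(r_k-t_k)/\kappa_k$ belongs to $As_k$.*

*Proof* Eliminating $t$ gives $r-\kappa\Phi r\in s+\kappa\Psi s$, which is uniquely solvable if $\Psi$ is m-accretive. It also reads $s=(I+\kappa A)^{-1}(r+\kappa\Phi s-\kappa\Phi r)$, so the contraction principle applies if $\kappa L<1$. ∎

For affine problems, where "affine" refers to the scalar field of $X$, we use the following condition.

**(S)** Either $X$ is complex or a real $L^p$ space with $1<p<\infty$, and $\kappa L<b(X)$; or $X$ is any real space and $\kappa L<1/3$.

**Lemma 3.4** *Suppose Assumption 3.1 and (S) hold, with $A$ and $\Phi$ linear. The map $T:r\mapsto t$ defined by (3.1) satisfies*

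$$\|T^n\|\le C,\qquad\|T^n(I-T)\|\le C(n+1)^{-1/2},$$

*where $C$ depends only on $\kappa L$ and $X$.*

*Proof* A real space has the complexification $\|x+iy\|=\sup_\theta\|x\cos\theta-y\sin\theta\|$, which preserves operator norms. So does the passage from real to complex $L^p$. By Lemma 2.3 and $b\ge1/3$, we may assume that $X$ is complex. Absorb $\kappa$ into the operators, so that $\|\Phi\|\le\ell:=\kappa L<b(X)$.

With $R=(I+A)^{-1}$, we have $T=\Phi+(I-\Phi)(I-R\Phi)^{-1}R(I-\Phi)$. The Yosida approximations $A_\lambda=(I-(I+\lambda A)^{-1})/\lambda$ are bounded and accretive, and

$$(I+A_\lambda)^{-1}=\frac{\lambda I+(I+(1+\lambda)A)^{-1}}{1+\lambda}\longrightarrow R$$

in norm as $\lambda\to0$. Our constants will not depend on $A$, so we may assume that $A$ is bounded.

*Generating function.* Put

$$Q(z)=(I-\Phi)(I-z\Phi)^{-1},\qquad B(z)=A+(1-z)Q(z).$$

Let $r_n=T^nr_0$, let $s_n$ be given by (3.1), and write $\hat r=\sum z^nr_n$ and $\hat s=\sum z^ns_n$ for small $z$. Then

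$$(I-z\Phi)\hat r=r_0+z(I-\Phi)\hat s,\qquad A\hat s=(I-\Phi)(\hat r-\hat s).$$

Hence $B(z)\hat s=Q(z)r_0$. For small $z$ the operator $B(z)-\frac{1-\ell}2I$ is accretive, so

$$\sum_{n\ge0}z^nT^n=(I-z\Phi)^{-1}+zQ(z)B(z)^{-1}Q(z),\qquad B(z)^{-1}=\int_0^\infty e^{-yB(z)}dy, \tag{3.2}$$

with uniform convergence of the integral. The Taylor coefficients of $Q$ and $(I-z\Phi)^{-1}$ decay geometrically. It therefore suffices to show, for $a=0,1$, that the $n$th coefficient of $(1-z)^aB(z)^{-1}$ is $O((n+1)^{-a/2})$.

*Estimate near the unit circle.* For $z=e^{i\theta}$ with $|\theta|\le\pi$, multiplication by $I-z\Phi$ verifies the identity

$$(1-z)Q(z)=-i\sin\theta\,I+(1-\cos\theta)(I+z\Phi)(I-z\Phi)^{-1}. \tag{3.3}$$

Put $N(\zeta)=(1-e^\zeta)Q(e^\zeta)+\zeta I$. By (3.3) and Lemma 2.2, $N(i\theta)-2c\theta^2I$ is accretive, with $c=\gamma/\pi^2$.

Fix $\delta>0$ with $e^\delta\ell<1$. Since $Q(1)=I$, we have $N'(0)=0$. Thus, for $|\tau|\le\delta$,

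$$\|N(\tau+i\theta)-N(i\theta)\|\le C|\tau|(|\tau|+|\theta|)\le c\theta^2+K\tau^2$$

with a constant $K$. Therefore $B(e^{\tau+i\theta})+(\tau-c\theta^2+K\tau^2)I$ is accretive, and

$$\|e^{-yB(e^{\tau+i\theta})}\|\le e^{y(\tau-c\theta^2+K\tau^2)}.$$

*The coefficients.* Let $E_n(y)$ be the $n$th Taylor coefficient of $(1-z)^ae^{-yB(z)}$, which is analytic for $|z|<1/\ell$. Apply Cauchy's formula on $|z|=e^\tau$, where $\tau=\pm\delta/\sqrt{1+y}$ has the sign of $n-y$. This gives

$$\begin{aligned}\|E_n(y)\|&\le Ce^{(y-n)\tau}\int_{-\pi}^{\pi}(|\tau|+|\theta|)^ae^{-cy\theta^2}d\theta\\&\le C(1+y)^{-(1+a)/2}\exp\Big(-\frac{\delta|n-y|}{\sqrt{1+y}}\Big).\end{aligned}$$

For $n\ge1$, the integral of this bound over $n/2\le y\le2n$ is $O(n^{-a/2})$. Elsewhere the exponential is at most $\exp(-c'\sqrt{\max\{n,y\}})$ with $c'>0$, so that part is also $O(n^{-a/2})$. For $n=0$ the integral is finite. Now use (3.2). ∎

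**Theorem 3.5** *Let $\kappa_k=\kappa$ for all $k$.*

*(i) Suppose Assumption 3.1 and (S) hold, and $\Phi$ and the graph of $\Psi$ are affine. If $X$ is reflexive, both Algorithm 3.2 and (1.2) converge strongly to points of $\Omega$. With or without reflexivity, the residual is $O(k^{-1/2})$ for (1.2), and $O(1/k)$ for Algorithm 3.2 with $\psi_k=1/(k+1)$ and $\sigma_k=0$.*

*(ii) In any Banach space, if $\kappa L>b(X)$, there are linear operators satisfying Assumption 3.1 and a starting point for which $\|q_k\|\to\infty$. This holds for (1.2), and for Algorithm 3.2 with $v=0$, $\sigma_k=0$ and any admissible weights.*

*Proof* (i) Move a solution to the origin. Then $A$ is linear, and the constant term of $\Phi$ cancels in (3.1), so Lemma 3.4 applies. If $t=r$ in (3.1), then $s=r$ because $\kappa L<1$. It follows that $\ker(I-T)=\Omega$.

The first residual bound is Lemma 3.4. For the second, induction gives $kq_k=T^{k-1}q_1+\sum_{i=0}^{k-2}T^iv$, so $k(I-T)q_k$ is bounded.

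Let $X$ be reflexive. The mean ergodic theorem gives $X=\Omega\oplus\overline{\operatorname{ran}(I-T)}$. By Lemma 3.4, $T^n$ converges strongly to the corresponding projection $P$ onto $\Omega$. This settles (1.2).

For Algorithm 3.2, translate by $Pv$, so that $T^nv\to0$. With $\Pi_{i,k}=\prod_{m=i+1}^k(1-\psi_m)$,

$$q_{k+1}=\Pi_{0,k}T^kq_1+\sum_{i=1}^k\psi_i\Pi_{i,k}T^{k-i}(v+\epsilon_i),\qquad\epsilon_i=\frac{1-\psi_i}{\psi_i}T(r_i-q_i)\to0.$$

The first term tends to zero. The weights $\psi_i\Pi_{i,k}$ have sum at most one, and their maximum tends to zero. The vectors $T^{k-i}(v+\epsilon_i)$ are uniformly bounded, and for each $\epsilon>0$ the number of them with norm above $\epsilon$ is bounded independently of $k$. Hence $q_k\to0$.

(ii) It suffices to produce an eigenvalue of $T$ of modulus greater than one and start at an eigenvector. If $\kappa L>1$, take $\Phi=LI$ and $\Psi=0$, so that $T=(1-\kappa L+\kappa^2L^2)I$.

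Otherwise we may decrease $L$ so that $b(X)<\kappa L<1$. Choose nonzero $x\perp y$ and $\lambda>1$ with $\|x-\lambda y\|\le\kappa L\|x+y\|$. By the Hahn–Banach theorem there is a rank-one $\Phi$ with $\|\Phi\|\le L$ and $\kappa\Phi(x+y)=x-\lambda y$. Lemma 2.4 provides $A$ with $-(1+\lambda)y\in\kappa Ax$. Put $\Psi=A-\Phi$. Then $(r,s,t)=(-y,x,\lambda y)$ solves (3.1), so $Ty=-\lambda y$. ∎

For nonlinear operators we assume the following.

- (H1) $X$ is real and $p$-uniformly smooth, $1<p\le2$. Also $\psi_k=1/(k+1)$, and $\pi_k=o(k^{-\eta-1/2})$ for some $\eta\in[1/2,1)$.
- (H2) $\kappa_k$ is nonincreasing and $k\kappa_k$ is nondecreasing.
- (H3) $\kappa_k=o(k^{1/2-1/p})$ if $p<2$, and $\kappa_k=o((\log k)^{-1/2})$ if $p=2$.

For $\eta=1/2$, the condition on $\pi_k$ is already part of Algorithm 3.2.

**Lemma 3.6** *Under Assumption 3.1 and (H1)–(H3), the iterates are bounded, $\|r_k-t_k\|=O(k^{-\eta})$, and $\|s_k-t_k\|^p=o(1/k)$.*

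*Proof* Translate so that $v=0$, and put $e_k=s_k-t_k$. For large $k$, (3.1) and the algorithm give

$$r_k=(1-\tfrac1k)t_{k-1}+\xi_k,\qquad\|\xi_k\|\le\pi_k,\qquad\|e_k\|\le2L\kappa_k\|r_k-t_k\|. \tag{3.4}$$

*A concave modulus.* Put $H_n=\lfloor\sqrt n\rfloor$ and $S_n=\sum_{i=1}^{H_n}i^{1-p}$. Then $S_n\ge n^{1-p/2}/2$, and (H3) says that $\kappa_n^pS_n\to0$. For integers $x\ge0$, define

$$\omega_n(x)=x+\sum_{i=1}^{H_n}\Big(\frac{i^{1-p}}{S_n}+\frac1{H_n}\Big)\min\{x,i\}.$$

We have $x\le\omega_n(x)\le3x$ and $\omega_n(x+1)-\omega_n(x)\ge1$. Also $\omega_n(x)$ is nondecreasing in $n$, since the sum consists of two weighted means of initial segments of a nondecreasing sequence. For $x\ge1$, put

$$D_n(x)=\omega_n(x)-\frac{\omega_n(x-1)+\omega_n(x+1)}2+\frac{(1-\eta)x}{2n}.$$

The first two terms add up to $\frac12(x^{1-p}/S_n+1/H_n)$ if $x\le H_n$, and to zero otherwise. If $x>H_n$, then $n^{-1/2}\le x/n$ and $x^{1-p}/S_n\le2x/n$. Hence, for some $c=c(\eta)>0$,

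$$D_n(x)\ge c\Big(\frac{x^{1-p}}{S_n}+\frac1{\sqrt n}+\frac xn\Big). \tag{3.5}$$

Fix $u\in\Omega$. Let $M_n$ be the largest of the numbers

$$1+2\|u\|,\qquad\|t_k-u\|\quad(k\le n),\qquad\frac{k^\eta\|t_k-t_m\|}{\omega_k(k-m)}\quad(m<k\le n).$$

We show that, for large $n$, no entry with $k=n$ attains $M:=M_n$. All constants and $o(1)$ terms below are uniform in $M$ and $m$. By (3.4) and (H2), for $n/2<k\le n$,

$$\|t_k\|\le2M,\qquad\|r_k-t_k\|\le CMn^{-\eta},\qquad\|e_k\|\le CM\kappa_nn^{-\eta}. \tag{3.6}$$

*Distance to $u$.* By (3.4), $\|r_n-u\|\le M(1-\frac1{2n}+o(\frac1n))$. Since $\kappa_n^pn^{-\eta p}=o(1/n)$, Lemma 2.5 with $g=\kappa_nw_n$ gives

$$\|t_n-u\|^p\le\|r_n-u\|^p+c_X\|e_n\|^p<M^p. \tag{3.7}$$

*Distant indices.* If $m\le n/2$, the quotient with $k=n$ is at most $4Mn^{\eta-1}<M$.

*Close indices.* Let $n/2<m<n$ and $x=n-m$, and suppose that $a:=\|t_n-t_m\|=Mn^{-\eta}\omega_n(x)$. Put $\alpha=\kappa_m/(\kappa_m+\kappa_n)$. By (H2),

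$$\alpha\ge\frac12,\qquad0\le\frac{1-\alpha}m-\frac\alpha n\le\frac x{n^2}.$$

Let $Z=t_n-t_m+\alpha\kappa_n(w_n-w_m)$. Accretivity and Lemma 2.5 give $a^p\le\|Z\|^p+c_X\|e_n-e_m\|^p$. Either $a\le\|Z\|$ or $\|Z\|^p\le a^{p-1}\|Z\|$. In both cases, (3.6) yields

$$a\le\|Z\|+c_X\|e_n-e_m\|^pa^{1-p}\le\|Z\|+o(1)Mn^{-\eta}\frac{x^{1-p}}{S_n}. \tag{3.8}$$

Using $\alpha\kappa_n=(1-\alpha)\kappa_m$ and (3.4), we write

$$\begin{aligned}Z={}&\alpha(1-\tfrac1n)(t_{n-1}-t_m)+(1-\alpha)(1-\tfrac1m)(t_n-t_{m-1})+\tfrac\alpha n(t_n-t_m)\\&+\big(\tfrac{1-\alpha}m-\tfrac\alpha n\big)t_n+\alpha\xi_n-(1-\alpha)\xi_m.\end{aligned}$$

The second line has norm at most $o(1)Mn^{-\eta}(x/n+n^{-1/2})$. For the first line, use the definition of $M$ and the inequality $(1-\frac1n)(n-1)^{-\eta}\le n^{-\eta}(1-\frac{1-\eta}n)$. Its norm is at most $Mn^{-\eta}$ times

$$\alpha\omega_n(x-1)+(1-\alpha)\omega_n(x+1)-\frac\alpha n\big[(1-\eta)\omega_n(x-1)+\omega_n(x+1)-\omega_n(x)\big].$$

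The bracket is at least $(1-\eta)x$, and $\alpha\ge1/2$. So this expression is at most $\omega_n(x)-D_n(x)$. With (3.5) and (3.8), we reach

$$a\le a-(1-o(1))Mn^{-\eta}D_n(x),$$

a contradiction for large $n$.

Thus $M_n$ is eventually constant, and the assertions follow from (3.4) and (3.6). ∎

**Theorem 3.7** *Under Assumption 3.1 and (H1)–(H3), Algorithm 3.2 satisfies $\|w_k\|=O(k^{-\eta}/\kappa_k)$. If also $k^\eta\kappa_k\to\infty$, then $q_k$ converges strongly to $u=\lim_{\lambda\to\infty}(I+\lambda A)^{-1}v\in\Omega$.*

*Proof* The rate follows from Lemma 3.6, and the additional condition gives $w_k\to0$. The rest is the usual argument for Halpern iterations. For $u_\lambda=(I+\lambda A)^{-1}v$, accretivity gives

$$\langle v-u_\lambda,j(s_k-u_\lambda)\rangle\le\lambda\langle w_k,j(s_k-u_\lambda)\rangle\longrightarrow0\qquad(k\to\infty).$$

We have $u_\lambda\to u$ by Lemma 2.6, and $r_{k+1}-s_k\to0$. Uniform continuity of $j$ therefore gives $\limsup\langle v-u,j(r_{k+1}-u)\rangle\le0$. Convexity of $\|\cdot\|^p$, the first inequality in (3.7), and Lemma 3.6 yield

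$$\|r_{k+1}-u\|^p\le(1-\psi_k)\|r_k-u\|^p+p\psi_k\langle v-u,j(r_{k+1}-u)\rangle+o(\psi_k).$$

By Lemma 2.7, $r_k\to u$, and hence $q_k\to u$. ∎

**Theorem 3.8** *Let $1<p<2$ and $0\le\gamma<1/p-1/2$. Let $X$ be complex $\ell_p$, regarded as a real space. Suppose $\kappa_k\in(0,1)$ and, for some $c_0>0$ and infinitely many $n$,*

$$\kappa_k=\kappa_n\ge c_0n^{-\gamma}\qquad(n\le k\le2n).$$

*Then there are operators satisfying Assumption 3.1 with $L=1$, and a starting point, for which Algorithm 3.2 with $\psi_k=1/(k+1)$, $v=0$ and $\sigma_k=0$ is unbounded.*

This space is $p$-uniformly smooth. The hypothesis covers every constant step in $(0,1)$. It also covers $\kappa_k=\frac12\min_{i\ge0}4^{-i\gamma}\max\{1,4^i/k\}$, which has order $k^{-\gamma}$ and satisfies (H2). So the exponent in (H3) cannot be increased.

*Proof* Choose $a\in(0,1/2)$ with $a(2/p-1)>\gamma$. For a large $n$ as in the hypothesis, put $\kappa=\kappa_n$, $M=\lceil n^a\rceil$ and $\nu=2\pi/(2M-1)$. Then $\nu^{2/p-1}=o(\kappa)$.

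*A growing orbit.* The map $\phi_m(z)=z^m/|z|^{m-1}$, with $\phi_m(0)=0$, is multiplicative, positively homogeneous and $m$-Lipschitz on $\mathbb C$. Put

$$\lambda=(1+\nu^2)e^{i\nu},\qquad\mu=\phi_M(\lambda)=-|\lambda|e^{i\nu/2},$$

so that $\phi_2(\mu)=\lambda$. Define

$$\rho=\frac{\kappa(\mu-1)}{2M(1-2\mu)},\qquad\delta=\rho(1-\mu),\qquad\alpha=\lambda^{-1}-1+3\nu^2,\qquad\beta=\frac{3\nu^2\lambda}{\phi_2(\delta)}.$$

On $\ell_p^2(\mathbb C)$, let

$$A_0(z,d)=\kappa^{-1}(\alpha z-\beta\phi_2(d),\,d),\qquad\Phi_0(z,d)=\Big(0,\frac{\phi_M(z)}{2M}\Big).$$

The map $\Phi_0$ is $\frac12$-Lipschitz. We have $\operatorname{Re}\alpha\ge\nu^2$ and, since $\mu\to-1$, $|\beta|=O(\nu/\kappa)$. Thus $(2|\beta|)^{p/(p-1)}\le\operatorname{Re}\alpha$ for large $n$. For increments $\Delta z,\Delta d$, Young's inequality gives

$$\operatorname{Re}\alpha\,|\Delta z|^p-2|\beta|\,|\Delta d|\,|\Delta z|^{p-1}+|\Delta d|^p\ge0.$$

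So $A_0$ is accretive, and its triangular form makes it m-accretive. Substitution shows that, for each integer $m\ge0$,

$$r=(\lambda^m,\rho\mu^m),\qquad s=(\lambda^{m+1},\delta\mu^m),\qquad t=(\lambda^{m+1},\rho\mu^{m+1}) \tag{3.9}$$

solves (3.1) for $A_0,\Phi_0$. So does every positive multiple of this triple.

*Entering the orbit at step $n$.* Add a coordinate $\tau$, put $A(y,\tau)=(A_0y,\tau/n)$, and start at $(0,0,1)$. The last component of $\Phi$ will vanish. The last coordinates of $r_k$ and $s_k$ are then $\tau_k$ and $\tau_k'=\tau_k/(1+\kappa_k/n)$, where $\tau_1=1$ and $\tau_{k+1}=\frac k{k+1}\tau_k'$. In particular, $h:=\tau_n-\tau_n'\ge\kappa/(2en^2)$.

Let $\chi$ be a $1/h$-Lipschitz function equal to $0$ for $\operatorname{Re}\tau\ge\tau_n$ and to $1$ for $\operatorname{Re}\tau\le\tau_n'$. Solve $\kappa A_0\bar s=-(1,\rho)$; the solution has norm $O(\nu^{-2})$. Put

$$\bar y=\frac{\bar s-(1,\rho)}\kappa-\Phi_0\bar s,\qquad\epsilon=\frac h{2+2\|\bar y\|},\qquad\Phi(y,\tau)=(\Phi_0y+\epsilon\chi(\tau)\bar y,\,0).$$

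Then $\Phi$ is $1$-Lipschitz, and $\epsilon\ge n^{-5}$ for large $n$.

By uniqueness in (3.1), the $y$-component stays zero before step $n$. At step $n$, the $y$-components of $s_n$ and $t_n$ are $\epsilon\bar s$ and $\epsilon(1,\rho)$. Afterwards the term containing $\chi$ cancels in (3.1). So by (3.9), the $y$-component of $t_k$ is $\epsilon\frac nk(\lambda^{k-n},\rho\mu^{k-n})$ for $n\le k\le2n$. Since $a<1/2$,

$$\|t_{2n}\|\ge\tfrac12n^{-5}(1+\nu^2)^n\longrightarrow\infty.$$

*Direct sum.* Choose $n_i$ so that this lower bound exceeds $4^i$. Rescale the $i$th example by replacing each of its maps $F$ with $2^{-i}F(2^i\,\cdot)$ and its starting point with $2^{-i}(0,0,1)$. Take the $\ell_p$-sum of these examples.

The resulting $A$, on its maximal domain, is m-accretive because the block resolvents are nonexpansive and fix zero. The resulting $\Phi$ vanishes at the starting point and is $1$-Lipschitz. With $\Psi=A-\Phi$, the blocks evolve independently, so the iterates are unbounded. ∎

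## 4 Numerical example

Both examples can be checked by hand.

**Example 4.1** Let $X=\ell_3$ and $g(\xi)=64|1-\xi|^3-27|1+\xi|^3+420\xi$. Then

$$\begin{aligned}g(\xi)&=(\xi-3.6)^2(37\xi-7)+0.4\xi^2+1.08\xi-0.28&&(\xi\ge1),\\g(\xi)&=91(1-\xi)(\xi+\tfrac12)^2+111\xi^2+78.75\xi+14.25&&(|\xi|\le1),\\g(\xi)&\ge384\xi^2+420\xi+128&&(\xi\le-1).\end{aligned}$$

The last two quadratics have negative discriminant, so $g>0$. Lemma 2.3 gives $b(\ell_3)\ge3/4$.

On nine coordinates, take $x=(1,\dots,1)$ and $y=(3.6,-0.45,\dots,-0.45)$. Then $x\perp y$, $\|x-y\|^3=41.965$ and $\|x+y\|^3=98.667$. Hence

$$0.75\le b(\ell_3)<0.753.$$

Under Assumption 3.1, every affine problem in $\ell_3$ is therefore solved when $\kappa L<0.75$, while divergence is possible when $\kappa L\ge0.753$.

For nonlinear problems with m-accretive $\Psi$, take $\kappa_k=1/\log(k+2)$, which requires no knowledge of $L$. The space $\ell_3$ is $2$-uniformly smooth. With the parameters $\psi_k=1/(k+1)$ and $\pi_k=k^{-1.2}$ of [1], Theorem 3.7 gives strong convergence and residual $O(k^{-\eta})$ for every $\eta<0.7$. Without inertia, every $\eta<1$ is allowed.

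**Example 4.2** The Hilbert range $\kappa L<1$ can fail even when both operators are accretive. Let $X$ be the complex span of $e^{-i\tau},1,e^{i\tau}$ with the supremum norm, and let $\Phi=d/d\tau$. Then $L=1$ by Bernstein's inequality. Both $\Phi$ and $-\Phi$ are accretive, since translations are isometries.

Take $\kappa=5/7$ and $s=5e^{-i\tau}+5-e^{i\tau}$. Since $|s|^2=81-20(1-\cos\tau)^2$, evaluation $f$ at $0$ is norming for $s$. Put $Q(z)=(I-\kappa\Phi)(I-z\kappa\Phi)^{-1}$. At $z=-i$, identity (3.3) gives

$$\operatorname{Re}f\big((z-1)Q(z)s\big)=-\big(\tfrac56+5-6\big)=\tfrac16.$$

This quantity remains positive at some $z$ with $0<|z|<1$. By Lemma 2.4, there is a linear m-accretive $A$ with $(z-1)Q(z)s\in\kappa As$, and $\Psi=A-\Phi$ is m-accretive too. Now $t=Q(z)s\ne0$ and $r=zt$ solve (3.1). Thus $T$ has the eigenvalue $1/z$, and (1.2) diverges from $r$.

## 5 Conclusions

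The iteration computed in Example 4.2 of [1] has its own convergence theory. For affine problems in reflexive complex spaces and real $L^p$, $1<p<\infty$, its constant-step threshold is exactly $b(X)/L$. For nonlinear problems in $p$-uniformly smooth spaces with $p<2$ and weights $1/(k+1)$, the critical step exponent is $1/2-1/p$.

We have not determined whether the logarithm in (H3) is needed in $\ell_3$, or the exact thresholds when $\Phi$ and $\Psi$ are separately accretive. The self-adaptive step rule of [1] is not analysed here.
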